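# A SHORT PROOF OF COVERAGE FOR CONFORMAL LOWER PREDICTIVE BOUNDS UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal lower bounds for censored event times can be calibrated on the subjects whose events are observed. The main guarantee for one such method, DFT–cQRF, is finite-sample coverage given that the future subject is also observable. Proofs of such guarantees usually condition on the retained subjects or on the unordered sample, or use the optimality conditions of a quantile regression. We give a proof that needs none of these steps: it takes the expectation of one inequality that holds by the definition of an order statistic. It allows ties, arbitrary learners and arbitrary dependence between event and censoring times. The original theorem also asserts that the bound is monotone in the miscoverage level. We show that this assertion is false and give a monotone modification with the same coverage guarantee.

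## 1 INTRODUCTION

A lower predictive bound is a time that a new subject will survive with prescribed probability. Under right censoring, only some event times are available to calibrate it. The usable calibration sample therefore has random size and random membership, and a proof of coverage must account for both.

### 1.1 LITERATURE REVIEW

The DFT–cQRF method of Anonymous (n.d.), hereafter *the source*, combines censored quantile regression forests (Li and Bradic, 2020) with conformalized quantile regression (Romano et al., 2019). It calibrates on uncensored subjects whose times fall below an estimated censoring horizon. Its main guarantee, Theorem 2(b), is an instance of Mondrian, or category-conditional, validity (Vovk et al., 2003; Vovk, 2012, Proposition 3). Holmes and Marandon (2024) used the same principle for the category of uncensored subjects.

We know of three routes to such results.

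- **Conditioning on the retained indices.** One checks that exchangeability survives this conditioning, applies the split conformal theorem, and averages over index sets. See Angelopoulos et al. (2024, Chapter 4) and, for a recent use of the conditioning step, Yang et al. (2026). The source abbreviates this route, and its uniform-rank calculation requires the absence of ties.
- **Conditioning on the unordered sample.** One identifies the law of the test score given selection by Bayes' rule. Jin and Ren (2024) treat much more general selection rules this way.
- **Quantile regression.** Gibbs et al. (2025) avoid conditioning and handle overlapping covariate groups. They derive an empirical coverage relation from the optimality conditions for the pinball loss, and then average it by exchangeability.

Our proof is closest to the third route, from which we take the idea of bounding a joint probability and dividing only at the end. Adding the test score to the list before taking a quantile is classical (e.g., Tibshirani et al., 2019, Lemma 1). So is deducing validity from a deterministic count (Shafer and Vovk, 2008; Harrison, 2012).

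### 1.2 OUR CONTRIBUTIONS

We leave the discarded subjects in the list with score $+\infty$, so the list has fixed length and remains exchangeable. We then take a quantile $u$ of its finite entries. Because $u$ is finite, the single event "the test score is at most $u$" implies both observability and coverage. Symmetry bounds its probability directly.

- We prove the source's Theorem 2(b) in this way, without any of its regularity conditions (Theorem 1). The proof, at the start of Appendix C, uses no lemma or outside result.
- We disprove its Theorem 2(a), on monotonicity, and give a modified bound for which both parts hold (Proposition 1 and Theorem 2).
- The source defines the horizon in two different ways. We show that coverage can fail under one of them (Proposition 2). We also show that coverage rules out the asymptotic sharpness claimed in its Theorem 1 (Theorem 3).

## 2 METHODOLOGY AND ALGORITHM

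**Preliminaries.** Subject $i$ has covariates $X_i\in\mathcal X$, event time $T_i$ and censoring time $C_i$. Put $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. The $n$ subjects are divided into training indices $\mathcal I_t$ and calibration indices $\mathcal I_c$, of sizes $n_t$ and $n_c$. We write $\mathcal D_{\rm train}$ for the training data and give the future subject index $n+1$. Fix $0<\alpha<1$.

**Methodology.** The source's procedure is as follows.

**Step 1. Horizon.** Estimate $\hat\tau(x)$ from $\mathcal D_{\rm train}$. For a nonnegative kernel $K_h$ with bandwidth $h$, the source's estimator reduces to
$$\hat\tau(x)=\max\{C_i: i\in\mathcal I_t,\ K_h(\|X_i-x\|)>0\},\tag{1}$$
where we set $\max\emptyset=0$.

**Step 2. Quantile model.** Fit a forest to $\mathcal D_{\rm train}$ and put
$$\hat Q_\alpha(x)=\inf\Big\{t\ge0:\sum_{i\in\mathcal I_t:\,\delta_i=1}\frac{\tilde w_i(x)}{\hat G(Y_i\mid X_i)}\,\mathbb 1\{Y_i\le t\}\ge\alpha\Big\}.$$
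The weights $\tilde w_i(x)$ sum to one and are proportional to the number of trees in which $X_i$ and $x$ share a leaf. The function $\hat G$ is a local Kaplan–Meier estimate of the censoring survival function. It equals one if no training subject is censored.

**Step 3. Scores.** For $i\in\mathcal J:=\mathcal I_c\cup\{n+1\}$, put
$$S_i=\begin{cases}\hat Q_\alpha(X_i)-Y_i,&\delta_i=1\text{ and }Y_i\le\hat\tau(X_i),\\+\infty,&\text{otherwise.}\end{cases}$$
Subject $i$ is *observable* if $S_i<\infty$.

**Step 4. Calibration.** Let $m$ be the number of finite calibration scores and put $k_\alpha=\lceil(1-\alpha)(m+1)\rceil$. Let $\hat q_{1-\alpha}$ be the $k_\alpha$-th smallest of them. As usual, $\hat q_{1-\alpha}=+\infty$ if $k_\alpha>m$; the source states this convention for $m=0$.

**Step 5. Bound.** Return $\hat T^\alpha(x)=\hat Q_\alpha(x)-\hat q_{1-\alpha}$, read as $-\infty$ when $\hat q_{1-\alpha}=+\infty$.

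In (1) we follow the training loop of the source's Algorithm 1 and the proof of its Proposition 1. Its displayed definition of the horizon instead runs over $\mathcal I_t\cup\mathcal I_c$. We call that version the *pooled horizon*.

## 3 THEORETICAL RESULTS

We first settle which form of the source's theorem can be true, and then state that form. Conditions and proofs are in the appendices. Our counterexamples use the triangular kernel and the model
$$X\sim\mathrm{Unif}[0,1],\quad T\sim\mathrm{Unif}[0,1],\quad C\sim\mathrm{Unif}[0,b],\qquad b>1,\tag{2}$$
with independent coordinates and, unless stated otherwise, independent subjects. Appendix A checks this model against the source's distributional conditions.

**Proposition 1.** *In model (2) there are sample sizes and tuning parameters for which, with positive probability,*
$$\hat T^{3/4}(x)<\hat T^{1/2}(x)\quad\text{for all }x\in[0,1/4].$$

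Thus the source's Theorem 2(a) is false. Its proof compares two order statistics as if they came from the same list, but the scores themselves change with $\alpha$.

**Proposition 2.** *Use the pooled horizon in model (2). For every $\alpha\in(0,1)$ and $\rho>0$ there are $n_t,n_c,h$ such that, for a set of training samples of positive probability,*
$$P\{T_{n+1}\ge\hat T^\alpha(X_{n+1})\mid S_{n+1}<\infty,\ \mathcal D_{\rm train}\}<\rho.$$

The coverage claim must therefore be read with the training horizon. With that reading it holds in full.

**Theorem 1 (Coverage).** *Let $\hat\tau$ and $\hat Q_\alpha$ be any measurable functions with values in $(-\infty,\infty]$ fitted on $\mathcal D_{\rm train}$. Assume that*

**(E)** *given $\mathcal D_{\rm train}$, the triples $(X_i,T_i,C_i)$, $i\in\mathcal J$, are exchangeable.*

*Then, almost surely,*
$$P\{T_{n+1}\ge\hat T^\alpha(X_{n+1}),\ S_{n+1}<\infty\mid\mathcal D_{\rm train}\}\ge(1-\alpha)\,P\{S_{n+1}<\infty\mid\mathcal D_{\rm train}\}.\tag{3}$$
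*In particular, whenever the last probability is positive,*
$$P\{T_{n+1}\ge\hat T^\alpha(X_{n+1})\mid S_{n+1}<\infty,\ \mathcal D_{\rm train}\}\ge1-\alpha.$$

*Remark 1.* The first route in Section 1.1 consists of the ordinary split conformal proof together with a reduction to it. Our proof has only the steps of the ordinary proof, applied once at a different rank, so the reduction disappears. No conditional law given the unordered sample is computed, as it is in the second route. The loss function and optimality conditions of the third route are replaced by the definition of an order statistic.

**Theorem 2 (Monotone version).** *For the procedure of Section 2, put*
$$\tilde T^\alpha(x)=\inf_{\alpha\le\beta<1}\hat T^\beta(x).$$

*(a) For each $x$, the map $\alpha\mapsto\tilde T^\alpha(x)$ is the largest nondecreasing function that nowhere exceeds $\alpha\mapsto\hat T^\alpha(x)$.*

*(b) Under (E), both conclusions of Theorem 1 hold with $\tilde T^\alpha$ in place of $\hat T^\alpha$.*

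*Remark 2.* The modification changes nothing when the original bound is monotone. The forest quantiles and $k_\beta$ have finitely many steps in $\beta$, so the infimum is a finite minimum.

**Theorem 3 (Failure of sharpness).** *In model (2), let $n_t,n_c\to\infty$ with $n_th\to\infty$. Let $Q_\alpha(x)=\alpha$ be the true conditional quantile of $T$. For every $\alpha\in(0,1)$, the error $\sup_x|\hat T^\alpha(x)-Q_\alpha(x)|$ does not tend to zero in probability.*

*Remark 3.* This disproves the source's Theorem 1(b). It also excludes $\hat q_{1-\alpha}\xrightarrow{p}0$ whenever $\hat Q_\alpha$ is uniformly consistent. The cause is the familiar bias from discarding censored subjects (see, e.g., Qi et al., 2024): here, observed events tend to be early ones.

## 4 EXAMPLES

**Ties and discarded subjects.** Take $\alpha=1/2$ and arrange the scores $1,2,2,5,\infty$ in uniformly random order, with the test score last. Four entries are finite, so the proof uses the second smallest, $u=2$. Then
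$$P\{S_{n+1}\le u\}=\tfrac35\ge\tfrac12\cdot\tfrac45=(1-\alpha)P\{S_{n+1}<\infty\}.$$
Coverage given observability is $3/4$. The uniform-rank formula $k_\alpha/(m+1)=1/2$ does not give the right value here, whereas our argument needs no change.

**The omitted conditioning step.** Take $\alpha=1/2$ again, and let the score vector be uniform on
$$(1,2,\infty),\qquad(\infty,1,2),\qquad(2,\infty,1).$$
Given that the last two subjects are retained, their scores are not exchangeable and coverage is zero. Conditioning on the retained indices therefore fails. Our proof still applies, because it needs only that the pairs $(S_i,u)$ have a common law. It gives coverage at least $1/2$ given observability, which is the exact value. Thus that conditioning step is not implicit in our argument. For conformal inference under cyclic symmetry in general, see Chernozhukov et al. (2018).

## 5 LIMITATIONS AND FUTURE WORK

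Theorem 1 is a known type of guarantee and its ingredients are classical. Our contribution to it is to remove steps from proofs that were already short. Like the source's theorem, it averages over the calibration sample and conditions on an event that is unknown at prediction time. Monotonicity is obtained only for the modified bound, and it would be useful to quantify how much the modification lowers it. We do not treat the source's Theorem 3, on optimal constant shifts.

## 6 ETHICS STATEMENT

No personal data were used. In applications, coverage among observable subjects should not be reported as coverage for all patients.

## 7 REPRODUCIBILITY STATEMENT

Every proof and example can be checked by hand. No result depends on computation.

## REFERENCES

Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). *Theoretical Foundations of Conformal Prediction.* arXiv:2411.11824.

Anonymous (n.d.). Distribution-free lower predictive bounds for right-censored time-to-event data via hybrid quantile learning and DFT-adaptive conformal calibration. Manuscript.

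Chernozhukov, V., Wüthrich, K., and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT.*

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B.* arXiv:2305.12616.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99, 57–69.

Holmes, C. and Marandon, A. (2024). Two-sided conformalized survival analysis. arXiv:2410.24136.

Jin, Y. and Ren, Z. (2024). Confidence on the focal: conformal prediction with selection-conditional coverage. arXiv:2403.03868.

Li, A. H. and Bradic, J. (2020). Censored quantile regression forest. *AISTATS.*

Qi, S., Yu, Y., and Greiner, R. (2024). Conformalized survival distributions: a generic post-process to increase calibration. arXiv:2405.07374.

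Romano, Y., Patterson, E., and Candès, E. J. (2019). Conformalized quantile regression. *NeurIPS.*

Shafer, G. and Vovk, V. (2008). A tutorial on conformal prediction. *Journal of Machine Learning Research*, 9, 371–421.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS.*

Vovk, V. (2012). Conditional validity of inductive conformal predictors. arXiv:1209.2673.

Vovk, V., Lindsay, D., Nouretdinov, I., and Gammerman, A. (2003). Mondrian confidence machine. Technical report.

Yang, Y., Liu, Z., Wang, T., and Li, D. (2026). Sequential conformal calibration under recursive selection. arXiv:2610.12937.

# APPENDICES: TECHNICAL DETAILS

## A REGULARITY CONDITIONS

**Exchangeability.** Condition (E) is the only probabilistic assumption of Theorem 1. It holds for i.i.d. subjects. If the learner uses independent randomization, apply the theorem with the random seed fixed and then integrate both sides of (3).

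The source's proof also uses (E). Its statement could be read as requiring only that the future subject be exchangeable with each half of the data separately, but that would not suffice. In model (2), take $\alpha=1/2$, $h=2$, training subject 1 and calibration subject 2. Let the future subject have $T_3=T_1+T_2\bmod1$ and fresh $X_3,C_3$. The three subjects are identically distributed and pairwise independent.

Given $T_1=1-\eta$ and $C_1>1$, observability of subjects 2 and 3 just means being uncensored. The bound equals $T_2$ when $\delta_2=1$, and $T_3<T_2$ when $T_2>\eta$. Put $G(t)=1-t/b$. As $\eta\downarrow0$, miscoverage given observability tends to
$$\frac{E[G(T)^2]}{E[G(T)]}\ge E[G(T)]=1-\frac1{2b}>\frac12.$$

**The counterexample model.** The source's conditions involve a margin $\varepsilon>0$, which we take to be fixed. Imposing its positivity condition (C2)(ii) for every margin would make the cumulative censoring hazard equal to $-\log P(C>t\mid X=x)$ up to the true horizon. That quantity diverges there by (C3)(i), contradicting (C3)(ii).

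For any fixed margin, choose $1<b<1+\varepsilon$ in (2). Then:

- The covariate density is constant, the true horizon is $b$, and the censoring density is $1/b$. This gives (K1), (K3), (K4), (C1) and (C3)(i).
- Censoring is independent, and $P(Y\ge t)=(1-t)(1-t/b)$ is bounded away from zero for $0\le t\le b-\varepsilon$. This gives (C2).
- The observed-data hazard in (C3)(ii) is $\int_0^1(b-s)^{-1}ds<\infty$.
- The event time is uniform and $P(\delta=1)>0$. This gives (A1) and (A2).

The remaining conditions concern the kernel and the forest weights. Proposition 2 and Theorem 3 allow any forest weights and any bandwidth sequence satisfying (K2). Proposition 1 uses a fixed sample size and weights that depend only on the covariates, as (C4)(iv) requires.

## B PROOFS OF PROPOSITIONS

***Proof of Proposition 1.*** Take $n_t=4$, $n_c=1$ and $h=2$. Grow one tree on all four training subjects with minimum leaf size two. The only admissible split separates the two smallest covariates from the two largest.

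The following conditions hold together with positive probability:

- All five censoring times exceed one.
- The training covariates lie in $(1/4,3/4)$, and the calibration covariate exceeds $3/4$.
- The training event times $t_1,\dots,t_4$, listed by increasing covariate, are within $0.01$ of $0.1,\,0.2,\,0.3,\,0.8$, respectively.

On this event $\hat G=1$, each leaf carries two weights of $1/2$, and the calibration subject is observable. Thus $m=1$ and $k_{1/2}=k_{3/4}=1$. If $y$ is the calibration event time, then for $x\le1/4$,
$$\hat T^{1/2}(x)=t_1-(t_3-y),\qquad\hat T^{3/4}(x)=t_2-(t_4-y).$$
The first exceeds the second by $(t_4-t_3)-(t_2-t_1)\ge0.36$. $\square$

***Proof of Proposition 2.*** Let $0<\eta<1/4$ and $n_th>1$. With positive probability, all training subjects are uncensored with $C_i\in[\eta,2\eta]$, and every point of $[0,1]$ is at distance less than $h$ from a training covariate. Condition on such a sample. Then $0\le\hat Q_\alpha\le2\eta$, and the training horizon lies in $[\eta,2\eta]$.

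The pooled horizon at a calibration covariate $X_i$ is at least $C_i$. Every uncensored calibration subject is therefore retained, and $m\sim\mathrm{Bin}(n_c,1-1/(2b))$. Let $B$ be the event that $k_\alpha>m$ or that some calibration event time is at most $4\eta$. Then
$$P(B)\le P\{\alpha(m+1)<1\}+4\eta n_c.$$
Outside $B$ we have $\hat q_{1-\alpha}<-2\eta$, and hence $\hat T^\alpha>2\eta$ everywhere.

Let $O$ and $O'$ be the events that the future subject is observable under the pooled and training horizons, respectively. Then $O'\subseteq O$, the event $O'$ is independent of $B$, and
$$P(O')\ge P(T\le\eta\le C)\ge\eta/2,\qquad P(O\setminus O')\le2hn_c.$$
The last bound holds because the two horizons agree at $X_{n+1}$ unless some calibration covariate is within $h$ of it.

On $O'$ we have $T_{n+1}\le2\eta$, so coverage requires $B$. Consequently,
$$P\{T_{n+1}\ge\hat T^\alpha(X_{n+1})\mid O\}\le\frac{P(B)P(O')+2hn_c}{P(O')}\le P\{\alpha(m+1)<1\}+4\eta n_c+\frac{4hn_c}{\eta}.$$
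Choose $n_c$ large, then $\eta$ small, then $h$ small with $n_th>1$, so that each term is below $\rho/3$. $\square$

## C PROOFS OF THEOREMS

***Proof of Theorem 1.*** All probabilities are conditional on $\mathcal D_{\rm train}$. Let $M$ be the number of finite scores among $S_i$, $i\in\mathcal J$. Let $u$ be the $\lceil(1-\alpha)M\rceil$-th smallest of them, with $u=0$ if $M=0$. Then $u$ is finite and, by its definition,
$$\sum_{i\in\mathcal J}\mathbb 1\{S_i\le u\}\ \ge\ (1-\alpha)\sum_{i\in\mathcal J}\mathbb 1\{S_i<\infty\}.$$
Permuting the scores does not change $u$, so by (E) the pairs $(S_i,u)$ have a common law. Taking expectations and dividing by $|\mathcal J|$ gives
$$P\{S_{n+1}\le u\}\ge(1-\alpha)\,P\{S_{n+1}<\infty\}.$$

If $S_{n+1}\le u$, then $S_{n+1}$ is finite, so $Y_{n+1}=T_{n+1}$ and $M=m+1$. Thus $u$ is the $k_\alpha$-th smallest finite score. Deleting $S_{n+1}$ from the list cannot lower this order statistic, so
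$$\hat Q_\alpha(X_{n+1})-T_{n+1}=S_{n+1}\le u\le\hat q_{1-\alpha}.$$
Hence $S_{n+1}\le u$ implies both $S_{n+1}<\infty$ and $T_{n+1}\ge\hat T^\alpha(X_{n+1})$, which proves (3). $\square$

***Proof of Theorem 2.*** (a) Increasing $\alpha$ shrinks the range of the infimum, so $\tilde T^\alpha(x)$ is nondecreasing. Taking $\beta=\alpha$ gives $\tilde T^\alpha(x)\le\hat T^\alpha(x)$. If $g$ is nondecreasing and $g(\beta)\le\hat T^\beta(x)$ for all $\beta$, then $g(\alpha)\le\hat T^\beta(x)$ for all $\beta\ge\alpha$. Hence $g(\alpha)\le\tilde T^\alpha(x)$.

(b) Lowering the bound enlarges the event on the left of (3). $\square$

***Proof of Theorem 3.*** Suppose that the error tends to zero in probability. Then $\hat Q_\alpha$ is finite everywhere with probability tending to one.

Partition $[0,1]$ into $L=\lfloor1/h\rfloor+1$ intervals of length less than $h$, and consider the training subjects together with the future subject. If $Y_{n+1}>\hat\tau(X_{n+1})$, then by (1) the future subject has the strictly largest $Y$ in its interval. At most $L$ of these $n_t+1$ subjects have that property. By symmetry,
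$$P\{Y_{n+1}>\hat\tau(X_{n+1})\}\le\frac{L}{n_t+1}\to0.$$
It follows that $P\{S_{n+1}<\infty\}\to P(\delta=1)$.

Integrate (3) over the training data and pass to the limit. Since observability implies $\delta_{n+1}=1$ and $T$ has no atom at $\alpha$, we obtain
$$P(T\ge\alpha,\ \delta=1)\ge(1-\alpha)P(\delta=1)=(1-\alpha)\Big(1-\frac1{2b}\Big).$$
But the left side equals
$$\int_\alpha^1\Big(1-\frac tb\Big)dt=(1-\alpha)\Big(1-\frac{1+\alpha}{2b}\Big),$$
which is strictly smaller, a contradiction. $\square$
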